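# A Fully Polynomial Simulation Method for the Optimal Stopping Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal stopping asks when to halt a random process so as to maximize the expected reward. It is among the most basic planning problems, and it underlies option pricing, sequential testing and index policies for bandits. When the process is high-dimensional or depends on its whole past, often the only access to it is a simulator that continues the process from a given history. Published methods with guarantees in this model have a cost that is exponential either in the horizon $T$ or in the inverse accuracy $1/\epsilon$.

We show that neither exponential is needed. For any process with rewards in $[0,1]$, we estimate the optimal value to within $\epsilon$, and execute an $\epsilon$-optimal stopping rule, using $T\cdot(2/\epsilon)^c$ simulator calls and arithmetic operations. Here $c$ is an absolute constant. We assume nothing about dimension, smoothness, margins or function approximation, and the linear dependence on $T$ is optimal. The method repeatedly discards stopping opportunities, guided by dual solutions computed at coarser accuracies. It also gives fully polynomial schemes for discounted stopping and for the Gittins index of any arm that can be simulated.

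## 1 Introduction

*Optimal stopping* is the task of watching a sequence of random rewards and accepting one of them, irrevocably, so as to maximize its expectation. In many applications the reward depends on a large state, such as a basket of prices or a posterior distribution, and the states cannot be enumerated. The natural model is then that of planning with a simulator [12]: the algorithm may return to any state it has seen and draw a fresh successor.

The direct approach replaces each expectation in the Bellman equation by a sample average. This gives the random tree method [4], also known as sparse sampling [12]. Its cost does not depend on the number of states, but the tree branches at each of the $T$ steps. For general Markov decision processes an exponential dependence on the horizon is unavoidable [12]. The reason is that there are exponentially many action sequences to search.

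That reason does not apply to stopping, since one trajectory reveals the outcome of every action sequence. The remaining difficulty is that the value is a nest of $T$ conditional expectations separated by maxima. Multilevel Monte Carlo evaluates such a nest at a rate close to $\epsilon^{-2}$ for fixed $T$, but its bounds are still exponential in $T$ [17, 19, 22]. Goldberg and Chen [9] obtained a cost that is polynomial in $T$ for fixed $\epsilon$, but exponential in $1/\epsilon$. These results leave open whether the cost can be polynomial in both parameters.

We prove that it can. Our algorithm costs as much as simulating $(2/\epsilon)^c$ trajectories of length $T$, whatever the horizon and the state space. The constant $c$ given by our proof is extremely large. The result therefore settles polynomial solvability, but it does not give a practical method or the best exponent.

## 2 Related Work

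**Regression and duality.** The methods used in practice fit the value function within a chosen class [13, 20], and their accuracy depends on that class. The dual approach [1, 10, 16] turns an approximate value function into a martingale or supermartingale that bounds the optimum. We also use supermartingales, but for a different purpose: they identify stopping opportunities that can be dropped.

**Nested simulation.** Multilevel Monte Carlo [7, 11] has been applied to stopping and to general nested expectations by Zhou et al. [22], Syed and Wang [19], and Şen, Hu and Kuhn [17]. The last of these covers arbitrary Lipschitz nests, with $O(\epsilon^{-2}\log^{2T-2}(1/\epsilon))$ scenarios. For discounted problems, Beck et al. [2] obtain a cost polynomial in $1/\epsilon$, with an exponent that depends on the discount factor. We use an estimator of this kind as our last step, after reducing the effective horizon to a constant.

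**Approximation schemes.** The closest result is that of Goldberg and Chen [9], whose cost for bounded rewards has the form $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$. Cetin, Chen and Goldberg [5] and Zhang and Jaillet [21] treat packing problems and convex multistage programs. They allow a total error of $\epsilon T$ and pay $\exp(\mathrm{poly}(1/\epsilon))$ per decision.

**Restricting the stopping opportunities.** Dupuis and Wang [6] study stopping at the arrival times of a Poisson process. Bender, Kolodko and Schoenmakers [3] speed up policy iteration by removing dates at which stopping is known to be suboptimal. Our thinnings combine these two ideas: dates are removed at random, with a probability that depends on the state.

## 3 Problem Setting

A *chain* is a Markov kernel $K$ on a measurable space with an absorbing state $\dagger$. We write $X_0,X_1,\dots$ for its trajectory, $Kf(x)=\mathbb E_x f(X_1)$, and $\zeta=\min\{t\ge0:X_t=\dagger\}$. The chain has *horizon* $T$ if $\mathbb E_x\zeta\le T$ for every $x$. Stopping times may use an independent random seed.

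The input is a chain $Q$ of horizon $T\ge1$, a reward $g$ with values in $[0,1]$ and $g(\dagger)=0$, and an initial state $x$. We wish to approximate
$$v(x)=\sup_{\tau\le\zeta}\mathbb E_x\, g(X_\tau).$$
This covers any process observed at $T$ dates, Markov or not, by taking the history as the state. It also covers discounting by a factor $\beta<1$: move to $\dagger$ with probability $1-\beta$ at each step, so that $T=1/(1-\beta)$.

A simulator call takes a state that has already been seen, and returns an independent successor together with its reward. The reward of the initial state is given. The *cost* of a procedure counts simulator calls, random numbers and arithmetic operations on reals. States are only stored and passed back to the simulator. Each call of a procedure uses fresh randomness. Unless stated otherwise, the *error* of an estimator is its root mean squared error.

### 3.1 Value Functions and Thinnings

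Fix a bounded reward $Z\ge0$ with $Z(\dagger)=0$, and a chain $K$ of finite horizon. Let $V_K(x)=\sup_{\tau\le\zeta}\mathbb E_xZ(X_\tau)$. A bounded function $H\ge0$ is *$K$-excessive* if $H(\dagger)=0$ and $KH\le H$. We use the following standard facts [15].

- **(S1)** We have $V_K=\max\{Z,KV_K\}$, so $V_K$ is $K$-excessive. If $\tau^*\le\zeta$ is the first time at which $V_K=Z$, then $V_K(X_{t\wedge\tau^*})$ is a martingale.
- **(S2)** Let $\mathcal Bf=\max\{Z,Kf\}$. For bounded $f$,
$$\mathcal B^nf(x)=\sup_{\tau\le n}\mathbb E_x\big[Z(X_\tau)\mathbf 1\{\tau<n\}+f(X_n)\mathbf 1\{\tau=n\}\big].$$
- **(S3)** For bounded $f$ and $\mathbb E_x\tau<\infty$,
$$f(x)-\mathbb E_xf(X_\tau)=\mathbb E_x\sum_{t<\tau}(f-Kf)(X_t).$$

The function $B_K=V_K-KV_K\ge0$ is the price of being forced to continue for one step. If $B_K(x)>0$, then $V_K(x)=Z(x)$. By (S3), every integrable stopping time $\sigma\ge1$ satisfies
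$$B_K(x)\le V_K(x)-\mathbb E_xV_K(X_\sigma).\tag{1}$$

**Definition 1 (Thinning).** Let $p$ map states to $[0,1]$, with $p(\dagger)=1$. Given a trajectory of $K$, *mark* each time $t\ge1$ independently with probability $p(X_t)$. The *thinning* $K^p$ is the chain that moves from $X_0$ to the state at the first marked time.

Stopping $K^p$ amounts to stopping $K$ at time $0$ or at a marked time, so $V_{K^p}\le V_K$. By (S3), a $K$-excessive function is also $K^p$-excessive. Thinnings compose, as $(K^p)^{p'}=K^{pp'}$. Finally, conditioning on the first step gives
$$K^pf=K\big(pf+(1-p)K^pf\big).\tag{2}$$

## 4 Simulation Methods for Optimal Stopping

We will thin the chain until only a constant number of stopping opportunities matter. The following lemma says which thinnings are safe. Its bound does not accumulate over the discarded opportunities.

**Lemma 2.** *Let $\eta>0$. If $(1-p)B_K\le\eta\,p$ at every state, then $V_{K^p}\ge V_K-\eta$.*

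The proof is in Appendix A. To apply the lemma we need only an upper bound on $B_K$, and by (1) any rule $\sigma\ge1$ supplies one. We use the rule that waits for the reward to return to its present level. A bounded sequence can leave a level for the last time only rarely, so this rule usually succeeds.

### 4.1 Removing the Horizon

Fix an integer $n\ge1$ and round the reward to $Z=\lfloor ng\rfloor/n$. This lowers the value by at most $1/n$.

> **Algorithm 1. RET: REturn Test** at a state $x\ne\dagger$
>
> 1. Run $n$ independent trials. A trial simulates $Q$ from $x$ until the first $t\ge1$ with $X_t=\dagger$ or $Z(X_t)=Z(x)$. It *fails* if it ends at $\dagger$.
> 2. Mark $x$ if some trial fails.

**Theorem 3.** *Let $P$ be the thinning of $Q$ defined by **RET**. Then $v-2/n\le V_P\le v$, and $P$ has horizon $n^2+n+1$. From any state, simulating a whole trajectory of $Q$ and testing all its states has expected cost $O(n^2T)$.*

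The proof is in Appendix A. The horizon is now polynomial in $1/\epsilon$, but nested simulation would still be exponential in it.

From here on we write $V=V_P$. For each state $x\ne\dagger$ we add an *entry state* $x^-$, which has reward $0$ and moves to $x$ with certainty. Then $V(x^-)=V(x)$, no transition leads to an entry state, and the enlarged chain has horizon $N=n^2+n+2$. If $x$ is $\dagger$ or is itself an entry state, we put $x^-=x$.

### 4.2 Shrinking the Effective Horizon

In this subsection we scale the reward so that the target accuracy is $1$. The range of $Z$ may then be very large, and no bound below depends on it.

We cannot expect to shorten every trajectory. It is enough that any rule which lets many opportunities pass must lose value. We also need to control the variance of the samples, since $V$ may change greatly in one step. The next definition records both requirements.

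**Definition 4 (Model).** For $k\ge2$, a *$k$-model* consists of a thinning $K$ of $P$, a function $U$ with $U(\dagger)=0$, and a randomized *query* procedure, with the following properties.

- **(M1)** For every $x$ and every stopping time $\tau\le\zeta$ of $K$,
$$\mathbb E_x\tau\le k^{18}\big(1+V(x)-\mathbb E_xV(X_\tau)\big).$$
- **(M2)** $|U-V|\le k^2$ at every state.
- **(M3)** A query at $x$ returns $(y,\hat u,\hat s)$, where $y\sim K(x,\cdot)$, $\mathbb E\hat u=U(x)$ and $\mathbb E\hat s=U(x)-KU(x)$. The standard deviations of $\hat u$ and $\hat s$ are at most $k^2$.

The *loss* of the model is $\sup_x\,(V(x)-V_K(x))$.

Suppose we have a $P$-excessive function $H$ with $V-k\le H\le V$, and an estimator $\hat H$ of $H$ with error at most $k^{-14}$ and $\hat H(\dagger)=0$. Thus $H$ is a crude approximation of $V$ that we can evaluate precisely. Put
$$z=Z-H,\qquad d=H-KH\ge0.$$
By (S3), stopping with reward $Z$ is equivalent to stopping with reward $z$ while paying $d$ per step. This is potential-based reward shaping [14]. Wherever stopping is optimal, $z$ has size $O(k)$. Since $d$ is nonnegative, it can often be large only if much value is being lost. We can therefore run a return test on $z$.

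> **Algorithm 2. DRET: Dual REturn Test**
>
> **Input:** a $k$-model $(K,U)$ and the estimator $\hat H$.
>
> **Parameters:** $a=k^{-2}$, $\ \alpha=k^{-8}$, $\ w=\lceil k^6\rceil$, $\ M=\lceil4k^2\rceil$, $\ p_0=11/k$.
>
> *Estimates at $x$*
>
> 1. Set $\hat z(x)=Z(x)-\hat H(x)$.
> 2. Query $x$ to get $(y,\hat u,\hat s)$. Query $y$ to get an estimate $\hat u'$ of $U(y)$. Form $\hat s+(\hat H(x)-\hat u)-(\hat H(y)-\hat u')$. Let $\hat d(x)$ be the average of $\lceil k^{32}\rceil$ independent copies of this quantity.
>
> *Test at $x\ne\dagger$*
>
> 3. Run $M$ independent trials. A trial simulates $X_0=x,X_1,\dots,X_w$ from $K$, and draws fresh estimates $\hat z_t,\hat d_t$ at these states. It *fails* if either of the following holds:
>    - $\hat d_t>2\alpha$ for some $0\le t<w$;
>    - $\hat z_0\ge-2$, and $\hat z_t<\hat z_0-3a$ for all $1\le t\le w$.
> 4. If some trial fails, mark $x$. Otherwise mark it with probability $p_0$.
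>
> *Query of the new model at $x$*
>
> 5. Simulate $K$ from $x$ until the first marked time $\nu\ge1$. Using fresh estimates, return $\big(X_\nu,\ \hat H(x),\ \sum_{t<\nu}\hat d(X_t)\big)$.

**Theorem 5.** *There is an absolute constant $k_0$ such that the following holds for all $k\ge k_0$. Given a $k$-model of loss at most $1$, and $H,\hat H$ as above, **DRET** defines a $k^{19/20}$-model whose loss is larger by at most $1/k$. In expectation, a query of the new model uses a total of at most $k^{42}$ old queries, calls to $\hat H$ and other operations.*

The proof is in Appendix B. Once $k$ is a constant, multilevel Monte Carlo solves the model to any precision.

**Lemma 6.** *For every $k\ge2$ there is a constant $\lambda(k)$ with the following property. Given a $k$-model of loss at most $1$, a state $x$ and $R\ge2$, we can estimate $V_K(x)$ with error at most $1/R$, using a total of at most $R^{\lambda(k)}$ queries and other operations.*

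The proof is in Appendix C.

### 4.3 Computing the Excessive Functions

It remains to supply the functions $H$. The value of any thinned problem, started one step early, is exactly $P$-excessive. The algorithm can therefore obtain $H$ by calling itself at a coarser accuracy.

We return to rewards in $[0,1]$. Let $k_j=k_0^{(20/19)^j}$, where $k_0$ is enlarged if necessary so that $\sum_{j\ge1}1/k_j\le1$. Let $J\ge0$ be the least index with $k_J\ge N$.

> **Algorithm 3. NEST$(x,\delta,R)$: NESted Thinning**
>
> 1. If $\delta\ge1$ or $x=\dagger$, return $0$.
> 2. Work with the reward $Z/\delta$. Start from the model $K=P$, $U=0$, whose queries have $\hat u=\hat s=0$.
> 3. For $j=J,J-1,\dots,1$, apply **DRET** to the current model, with $k=k_j$ and $\hat H(\cdot)=\textbf{NEST}(\cdot,\,k_j\delta,\,k_j^{15})/\delta$.
> 4. Apply Lemma 6 to the final model at the state $x^-$ with parameter $R$. Return $\delta$ times the result.

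Step 3 only defines query procedures. They are executed when step 4 calls them.

**Theorem 7.** *There are absolute constants $\lambda$ and $r$ such that the following holds. For every $\delta\ge1/N$ there is a $P$-excessive function $H_\delta$ with $V-\delta\le H_\delta\le V$. For every $x$ and $R\ge2$, **NEST**$(x,\delta,R)$ estimates $H_\delta(x)$ with error at most $\delta/R$. Counting a step of $P$ as one operation, its expected cost is $O(R^\lambda N^{3r})$.*

The proof is in Appendix D. The cost is polynomial for two reasons. First, the $k_j$ grow doubly exponentially, so the combined overhead of stages $1,\dots,j$ is only $k_j^{O(1)}$. Second, each recursive call works on $P$ itself, and so does not pay for the other stages. The cost $q(\delta)$ of a query thus obeys a recurrence of the form
$$q(\delta)\le N^{O(1)}+\sum_jk_j^{O(1)}\,q(k_j\delta),$$
whose solution is polynomial. Together with Theorem 3, this gives our main result.

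**Theorem 8.** *There is an absolute constant $c$ such that the following hold for every chain $Q$ of horizon $T$, every reward $g$ with values in $[0,1]$, every state $x$ and every $\epsilon\in(0,1]$.*

1. *For any $\kappa\in(0,1/2]$, we can compute a number that is within $\epsilon$ of $v(x)$ with probability at least $1-\kappa$. The worst-case cost is at most $T(2/\epsilon)^c\log(1/\kappa)$.*
2. *We can execute online a randomized stopping rule $\tau$ with $\mathbb E_x\,g(X_\tau)\ge v(x)-\epsilon$. The expected cost over the whole trajectory is at most $T(2/\epsilon)^c$.*

The proof is in Appendix E.

The factor $T$ cannot be removed. Let the first step choose uniformly among a very large number of deterministic paths of length $\Theta(T)$. Each path has a single reward at its end, drawn once and for all from a Bernoulli law. The law is common to all paths and has mean $1/2\pm3\epsilon$. Determining the sign requires $\Omega(\epsilon^{-2})$ rewards, and hence $\Omega(T/\epsilon^2)$ calls.

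*Related work of Goldberg and Chen:* Their scheme [9] also improves a dual solution repeatedly. Each correction is a conditional expectation of a pathwise extremum of the previous one. Accuracy $\epsilon$ takes about $1/\epsilon$ nested corrections, and their costs multiply. In **NEST**, the dual solutions reduce the number of dates that later stages examine. Using a coarse value function to reduce the variance of a finer computation is also familiar from variance-reduced value iteration [18], which works with finitely many states.

## 5 Consequences

**Discounted problems.** With discount factor $\beta$, Theorem 8 gives cost $(2/\epsilon)^c/(1-\beta)$. The exponent does not depend on $\beta$.

**Unbounded rewards.** Suppose only that $g\ge0$ and that $G=\max_tg(X_t)$ satisfies $\mathbb E_xG^2\le1$. Capping $g$ at $1/\epsilon$ lowers the value by at most $\mathbb E_x[G\,\mathbf 1\{G>1/\epsilon\}]\le\epsilon$. Applying Theorem 8 to $\min\{\epsilon g,1\}$ with accuracy $\epsilon^2$ then gives total error $2\epsilon$, at cost $T\cdot\mathrm{poly}(1/\epsilon)$.

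**Gittins indices.** Consider a Markov arm with rewards $g\in[0,1]$ and discount factor $\beta$. Its index [8] is
$$I=\sup_{\tau\ge1}\frac{\mathbb E\sum_{t<\tau}\beta^tg(X_t)}{\mathbb E\sum_{t<\tau}\beta^t}.$$
Let $f(\theta)=\sup_{\tau\ge1}\mathbb E\sum_{t<\tau}\beta^t(g(X_t)-\theta)$ for $\theta\in[0,1]$. The denominator above is at least $1$. Hence $f(\theta)\ge I-\theta$ for $\theta<I$, and $f(\theta)\le I-\theta$ for $\theta>I$. Estimating $f$ to within $\epsilon/2$ on a grid of spacing $\epsilon$ therefore locates $I$ to within $2\epsilon$.

To estimate $f(\theta)$, truncate time at $h$ with $\beta^h/(1-\beta)\le\epsilon/4$, and add the time and the partial sum to the state. Map the possible partial sums $[-1/(1-\beta),1/(1-\beta)]$ affinely onto $[0,1]$, and assign reward $0$ at time $0$. Theorem 8 then applies. So the index of any arm with a simulator can be approximated, with high probability, at cost polynomial in $1/\epsilon$ and $1/(1-\beta)$.

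## 6 Conclusion

Optimal stopping with a simulator admits a fully polynomial approximation scheme with additive error, and its cost is linear in the horizon. The exponential cost of planning in general Markov decision processes is therefore absent from stopping problems, even with arbitrary dependence on the past.

The best exponent of $1/\epsilon$ remains open. Ours is large mainly because the exponent $\lambda(k)$ of Lemma 6 grows polynomially in $k$ and is used at the large constant $k_0$. We do not know whether cost $T\epsilon^{-2-o(1)}$ is possible.

## Appendix A. Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Put
$$V'=V_{K^p},\qquad C'=K^pV',\qquad G=pV'+(1-p)C'.$$
Then $C'\le G\le V'$, and $C'=KG$ by (2). Let $\ell=V_K-G$, and consider a state $x$.

If $B_K(x)=0$, then at $x$ we have $\ell\le KV_K-C'=K\ell$. If $B_K(x)>0$, then $V_K(x)=Z(x)\le V'(x)$, so at $x$
$$\ell\le(1-p)(V_K-C')=(1-p)(B_K+K\ell)\le p\eta+(1-p)K\ell.$$
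In both cases $(\ell-\eta)^+\le K(\ell-\eta)^+$. Iterating gives $(\ell-\eta)^+\le K^t(\ell-\eta)^+$ for all $t$, where $K^t$ is the $t$-step kernel. The function $(\ell-\eta)^+$ is bounded and vanishes at $\dagger$, and $\zeta$ is finite almost surely. So the right side tends to $0$, and $V'\ge G\ge V_K-\eta$. ∎

We will check the hypothesis of Lemma 2 using the following consequence of $(1+u)e^{-u}\le1$. For $u\ge0$,
$$1-p\le e^{-u}\quad\Longrightarrow\quad(1-p)u\le p.\tag{3}$$

**Proof of Theorem 3.** For $x\ne\dagger$, let $\phi(x)$ be the probability that a trial fails, and let $\sigma$ be its length. If $B_Q(x)>0$, then (1) gives
$$B_Q(x)\le Z(x)-(1-\phi(x))Z(x)\le\phi(x).$$
The marking probability is $p=1-(1-\phi)^n$. By (3), $(1-p)B_Q\le p/n$. Lemma 2 and the rounding bound now give $v-2/n\le V_P\le v$.

On any trajectory, each of the $n+1$ reward levels has at most one last visit before $\zeta$. By the Markov property, $\mathbb E_x\sum_{t<\zeta}\phi(X_t)\le n+1$. Since $p\le n\phi$, the expected number of marked times in $[1,\zeta]$ is at most $1+n(n+1)$. This bounds the horizon of $P$.

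For $t<\zeta$, let $\sigma_t$ be the waiting time from $t$ until the next visit to the level $Z(X_t)$ or to $\dagger$. The intervals $(t,t+\sigma_t]$ belonging to one level are disjoint, so $\sum_{t<\zeta}\sigma_t\le(n+1)\zeta$. Given the past, a trial from $X_t$ has the same expected length as $\sigma_t$. The expected total length of all trials is therefore at most $n(n+1)T$. ∎

## Appendix B. Proof of Theorem 5

All constants in $O(\cdot)$ are absolute, and $k\ge k_0$ is sufficiently large. Let $p(x)$ be the probability that **DRET** marks $x$, with $p(\dagger)=1$. The new model has
$$K'=K^p,\qquad U'(x)=\mathbb E\hat H(x).$$
The chain $K'$ is a thinning of $P$, and step 5 samples from it exactly. We have $|U'-H|\le k^{-14}$, so $|U'-V|\le k+1\le(k^{19/20})^2$. This is (M2).

Since $K$ is a thinning of $P$, the function $H$ is $K$-excessive, and so $d\ge0$. Put $e=V_K-H$. From $V-1\le V_K\le V$ and $V-k\le H\le V$ we get
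$$-1\le e\le k,\qquad z\le e.\tag{4}$$
We prove the remaining assertions in four claims. Set $\gamma=k^{-13}$.

**Claim 9.** *The estimators $\hat z$ and $\hat d$ have error at most $\gamma$ for $z$ and $d$. Moreover, $\mathbb E\hat d=U'-KU'$.*

*Proof.* The bound for $\hat z$ is immediate. One copy of the quantity in step 2 has mean
$$(U-KU)+(U'-U)-K(U'-U)=U'-KU'.$$
This is within $2k^{-14}$ of $d$.

The terms $\hat s$, $\hat u$ and $\hat H(x)$ have standard deviation at most $k^2$. Since $|H-U|\le k+k^2$ everywhere, the term $\hat H(y)-\hat u'$ has $L^2$ norm $O(k^2)$. Hence one copy has standard deviation $O(k^2)$, and the average has standard deviation $O(k^{-14})$. The error is $O(k^{-14})\le\gamma$. ∎

Call a trial *accurate* if all its estimates are within $\alpha$ of their targets. By Chebyshev's inequality, conditionally on its path, a trial is inaccurate with probability at most $2(w+1)\gamma^2/\alpha^2=O(k^{-4})$.

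Write $z_t=z(X_t)$ and $d_t=d(X_t)$. Define two events that depend only on the path:
$$F^-=\{d_t>3\alpha\text{ for some }0\le t<w\}\ \cup\ \{z_t<z_0-5a\text{ for all }1\le t\le w\},$$
$$F^+=\{d_t>\alpha\text{ for some }0\le t<w\}\ \cup\ \{z_0\ge-3\text{ and }z_t<z_0-a\text{ for all }1\le t\le w\}.$$
Since $\alpha\le a\le1$, an accurate trial can fail only on $F^+$. If $z(x)\ge-1$, an accurate trial must fail on $F^-$. The failure probability $\phi(x)$ of a trial therefore satisfies
$$\phi(x)\le\mathbb P_x(F^+)+O(k^{-4}),\qquad\text{and}\qquad\phi(x)\ge\tfrac12\mathbb P_x(F^-)\ \text{ if }z(x)\ge-1.\tag{5}$$
For $x\ne\dagger$ we have $1-p=(1-p_0)(1-\phi)^M$.

If $d(x)>3\alpha$ and $x$ is not marked, then the first trial has $\hat d_0\le2\alpha$, which is off by at least $d(x)/3$. Thus
$$d(x)>3\alpha\quad\Longrightarrow\quad1-p(x)\le\frac{9\gamma^2}{d(x)^2}\le k^{-10}.\tag{6}$$

The second claim bounds the loss.

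**Claim 10.** *We have $V_{K'}\ge V_K-1/k$.*

*Proof.* By Lemma 2, it suffices to show that $(1-p)B_K\le p/k$ at each $x$ with $B_K(x)>0$. At such a state $z(x)=e(x)\in[-1,k]$.

**Case 1: $d(x)>3\alpha$.** By (4), $B_K=d+e-Ke\le d+2k$. By (6), $p\ge1/2$ and
$$(1-p)B_K\le\frac{3\gamma^2}{\alpha}+\frac{2k\gamma^2}{\alpha^2}\le5k^{-9}\le\frac pk.$$

**Case 2: $d(x)\le3\alpha$.** Let $\sigma$ be the first $t\ge1$ such that $z_t\ge z_0-5a$, or $d_t>3\alpha$, or $t=w$. Then $\sum_{t<\sigma}d_t\le3\alpha w\le6a$.

Outside $F^-$, the first condition holds at $\sigma$, so $e(X_\sigma)\ge z_\sigma\ge e(x)-5a$. On $F^-$, (4) gives $e(X_\sigma)\ge e(x)-2k$. We apply (1), write $V_K=H+e$, and apply (S3) to $H$. This gives
$$B_K(x)\le\mathbb E_x\sum_{t<\sigma}d_t+e(x)-\mathbb E_x\,e(X_\sigma)\le11a+2k\,\mathbb P_x(F^-).$$
By (5), $kB_K\le11/k+4k^2\phi\le p_0+M\phi$. Since $1-p\le\exp(-p_0-M\phi)$, (3) gives $(1-p)kB_K\le p$. ∎

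The third claim shows that few times are marked. It is here that we need $H$ to be excessive.

**Claim 11.** *The chain $K'$ satisfies (M1) with parameter $k^{19/20}$.*

*Proof.* Realize $K'$ as the marked subsequence of a trajectory of $K$. Let $\tau'$ be a stopping time of $K'$ that does not exceed its absorption time. Let $\tau\le\zeta$ be the corresponding stopping time of $K$, and put
$$\Delta=V(x)-\mathbb E_xV(X_\tau)\ge0.$$
Then $\tau'$ is the number of marked times in $[1,\tau]$. The event $\{t\le\tau\}$ is determined before the mark at time $t$ is drawn, so
$$\mathbb E\tau'=\mathbb E\sum_{1\le t\le\tau}p(X_t)\le1+\mathbb E\sum_{t<\tau}p(X_t).$$
Let $S$ be the number of times $t<\tau$ for which the shifted path $(X_t,\dots,X_{t+w})$ lies in $F^+$. Using $p\le p_0+M\phi$, (5) and the Markov property, we get
$$\mathbb E\tau'\le1+O(1/k)\,\mathbb E\tau+M\,\mathbb ES.\tag{7}$$

We bound $S$ on each trajectory. First consider the times $t<\tau$ with $d_s>\alpha$ for some $s\in[t,t+w)$. At most $w$ of them have such an $s\ge\tau$. Since $d\ge0$, at most $\alpha^{-1}\sum_{s<\tau}d_s$ times $s<\tau$ have $d_s>\alpha$. Each of these accounts for at most $w$ values of $t$.

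Next consider the times $t<\tau$ that satisfy the second condition in $F^+$. Split $[0,\tau)$ into at most $\tau/w+1$ blocks of at most $w$ consecutive times. If $t<t'$ are two such times in one block, then $z_{t'}<z_t-a$. At all such times $z$ lies in $[-3,k]$, so a block contains at most $(k+3)/a+1$ of them. Altogether,
$$S\le w+\frac w\alpha\sum_{s<\tau}d_s+\Big(\frac\tau w+1\Big)\Big(\frac{k+3}a+1\Big).$$

By (S3), $\mathbb E\sum_{s<\tau}d_s=H(x)-\mathbb EH(X_\tau)\le\Delta+k$. Substituting the parameters into (7) gives
$$\mathbb E\tau'=O\Big(\frac{\mathbb E\tau}k+k^8+k^{16}(\Delta+k)\Big).$$
By (M1) for the old model, $\mathbb E\tau\le k^{18}(1+\Delta)$. Hence $\mathbb E\tau'=O(k^{17})(1+\Delta)$. This is at most $(k^{19/20})^{18}(1+\Delta)$ for large $k$, because $18\cdot19/20>17$. ∎

**Claim 12.** *The new query satisfies (M3) with parameter $k^{19/20}$.*

*Proof.* The estimate $\hat H(x)$ has mean $U'(x)$ and standard deviation at most $1$.

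By (6), $(1-p)d^2\le\max\{9\alpha^2,9\gamma^2\}$ at every state. Therefore $(1-p)\,\mathbb E\hat d^{\,2}\le18\alpha^2+2\gamma^2\le1$ at every state. The estimates in step 5 are drawn independently of the marks, and $p\ge p_0$. So for $t\ge1$,
$$\mathbb E\big[\hat d(X_t)^2\,\mathbf 1\{t<\nu\}\big]\le\mathbb P(\nu\ge t)\le(1-p_0)^{t-1}.$$
By Minkowski's inequality, $\sum_{1\le t<\nu}|\hat d(X_t)|$ has $L^2$ norm at most $\sum_{t\ge1}(1-p_0)^{(t-1)/2}\le2/p_0$. The term for $t=0$ has standard deviation at most $\gamma$. The whole sum thus has standard deviation at most $\gamma+2/p_0\le k$, which is below $(k^{19/20})^2$.

By Claim 9 and (S3), its mean is
$$\mathbb E_x\sum_{t<\nu}(U'-KU')(X_t)=U'(x)-K'U'(x).\qquad∎$$

Finally, $\mathbb E\nu\le1/p_0\le k$, and one test uses $O(Mwk^{32})=O(k^{40})$ old queries, calls to $\hat H$ and other operations. A new query therefore uses $O(k^{41})\le k^{42}$ of these in expectation. This proves Theorem 5. ∎

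## Appendix C. Proof of Lemma 6

Put $m=k^{18}$, $D=k^2+1$ and $h=\lceil2m(D+2)\rceil$. Write $\|\cdot\|$ for the supremum norm, and let $\mathcal B$ be the operator in (S2). Since the loss is at most $1$, (M2) gives $\|U-V_K\|\le D$. Likewise (M1) gives, for all $\tau\le\zeta$,
$$\mathbb E_x\tau\le m\big(2+V_K(x)-\mathbb E_xV_K(X_\tau)\big).\tag{8}$$
We first show that value iteration converges geometrically.

**Claim 13.** *If $f(\dagger)=0$ and $\|f-V_K\|\le\Delta\le D$, then $\|\mathcal B^hf-V_K\|\le\Delta/2$.*

*Proof.* Let $L(\tau)$ be the expectation in (S2) with $n=h$. All payoffs vanish at $\dagger$, so we may restrict to $\tau\le\zeta\wedge h$.

For the lower bound, take $\tau=\tau^*\wedge h$. By (S1) and (8), $\mathbb P(\tau=h)\le2m/h\le1/2$. Hence $L(\tau)\ge V_K(x)-\Delta/2$.

For the upper bound, every $\tau$ satisfies
$$L(\tau)\le\mathbb E_xV_K(X_\tau)+\Delta\,\mathbb P(\tau=h).$$
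If $V_K(x)-\mathbb E_xV_K(X_\tau)\ge\Delta$, then $L(\tau)\le V_K(x)$. Otherwise (8) gives $\mathbb P(\tau=h)\le m(2+D)/h\le1/2$, and so $L(\tau)\le V_K(x)+\Delta/2$. ∎

It follows that $\|\mathcal B^{\ell h}U-V_K\|\le2^{-\ell}D$ for every $\ell\ge0$. Put $f_n=\mathcal B^nU-U$ and $s=U-KU$. Since $\mathcal B$ is nonexpansive and fixes $V_K$, we have $\|f_n\|\le2D$. Also,
$$f_0=0,\qquad f_n=\max\{Z-U,\ Kf_{n-1}-s\}.$$

We construct estimators $\hat f_{n,\ell}$ of $f_n$ with error at most $\rho_\ell=2D\,2^{-\ell}$ at every state, by the usual multilevel telescoping [2, 7, 11]. Set $\hat f_{0,\ell}=\hat f_{n,0}=0$. For $n,\ell\ge1$, compute $\hat f_{n,\ell}(x)$ as follows.

1. Let $\bar u$ and $\bar s$ be the averages of $\hat u$ and $\hat s$ over $16\cdot4^\ell$ queries at $x$.
2. For each $i=1,\dots,\ell+1$, average $72\cdot8^{\ell+1-i}$ independent copies of $\hat f_{n-1,i}(y)-\hat f_{n-1,i-1}(y)$. Each copy uses its own $y\sim K(x,\cdot)$. Let $Y$ be the sum of these averages.
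3. Return $\max\{Z(x)-\bar u,\ Y-\bar s\}$.

We verify the error bound by induction on $n$. Each of $\bar u$ and $\bar s$ has error at most $\rho_\ell/8$. The mean of $Y$ telescopes to $\mathbb E\hat f_{n-1,\ell+1}(y)$, which is within $\rho_{\ell+1}=\rho_\ell/2$ of $Kf_{n-1}(x)$. A difference at level $i$ has $L^2$ norm at most $\rho_i+\rho_{i-1}=3\rho_i$. Writing $j=\ell+1-i$, we get
$$\operatorname{Var}Y\le\sum_{j\ge0}\frac{9\cdot4^j\rho_\ell^2/4}{72\cdot8^j}=\frac{\rho_\ell^2}{16}.$$
The error of $\hat f_{n,\ell}$ is therefore at most $\rho_\ell(\frac18+\frac18+\frac12+\frac14)=\rho_\ell$.

Let $W(n,\ell)$ be the number of queries and operations used. For an absolute constant $C$ we have $W(0,\ell),W(n,0)\le C$ and
$$W(n,\ell)\le C4^\ell+72\sum_{j=0}^{\ell}8^j\big(C+W(n-1,\ell+1-j)+W(n-1,\ell-j)\big).$$
Since $\sum_{j\ge0}8^j16^{-j}=2$, induction on $n$ gives $W(n,\ell)\le A^{n+1}16^\ell$ for a large enough absolute constant $A$.

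Finally, take $\ell=\lceil\log_2(4DR)\rceil$ and output $\bar u+\hat f_{\ell h,\ell}(x)$, with $\bar u$ as in step 1. As an estimate of $V_K(x)$, its error is at most
$$2^{-\ell}D+\tfrac98\rho_\ell\le4D\,2^{-\ell}\le1/R.$$
It uses $O(A^{\ell h+1}16^\ell)$ queries and operations. Since $D$ and $h$ depend only on $k$, and $R\ge2$, this is at most $R^{\lambda(k)}$ for a suitable $\lambda(k)$. ∎

## Appendix D. Proof of Theorem 7

**Correctness.** For $\delta\ge1$ take $H_\delta=0$. For $1/N\le\delta<1$ we use induction on $\lceil\log_2(1/\delta)\rceil$. Every recursive call has accuracy parameter $k_j\delta\ge2\delta$, so the induction hypothesis applies to it.

With reward $Z/\delta$, the value function is $V/\delta\le N\le k_J$, and $P$ has horizon $N\le k_J$. The initial model is thus a $k_J$-model of loss $0$.

At stage $j$, the function $H=H_{k_j\delta}/\delta$ is $P$-excessive and lies between $V/\delta-k_j$ and $V/\delta$. Its estimator vanishes at $\dagger$ and has error at most $k_j/k_j^{15}=k_j^{-14}$. Theorem 5 turns the current $k_j$-model into a $k_{j-1}$-model. The loss never exceeds $\sum_{j\ge1}1/k_j\le1$, so the theorem applies at every stage.

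The result is a $k_0$-model. Its chain is a thinning $K=P^p$, which depends on $\delta$ but not on $x$ or $R$. In the original units, $V-\delta\le V_K\le V$. Define
$$H_\delta(x)=V_K(x^-).$$
Since $V(x^-)=V(x)$, we have $V-\delta\le H_\delta\le V$. By Lemma 6, step 4 estimates $H_\delta(x)$ with error at most $\delta/R$.

It remains to show that $H_\delta$ is $P$-excessive. Let $G=pV_K+(1-p)KV_K$. Then $G\ge KV_K$, and $KV_K=PG$ by (2). If $x$ is not an entry state, then $Z(x^-)=0$ gives
$$H_\delta(x)=KV_K(x^-)=PG(x^-)=G(x).$$
No transition leads to an entry state. So for such $x$,
$$PH_\delta(x)=PG(x)=KV_K(x)\le G(x)=H_\delta(x).$$
At an entry state, $PH_\delta(x^-)=H_\delta(x)=H_\delta(x^-)$. This completes the induction.

**Cost.** Let $\lambda=\lambda(k_0)$ and $r=842+15\lambda$. For $\delta<1$, let $q(\delta)\ge1$ be the supremum over states of the expected cost of a query to the final model. For $\delta\ge1$ put $q(\delta)=1$. Then **NEST**$(x,\delta,R)$ has expected cost at most $R^\lambda q(\delta)$, where we absorb the rescaling operations into $\lambda$. All bounds are uniform over states and every call uses fresh randomness, so expected costs can be multiplied across nested calls.

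Fix $\delta<1$, and let $q_j$ be the corresponding query cost for the $k_j$-model. Then $q_J=O(1)$ and $q_0=q(\delta)$. By Theorem 5,
$$q_{j-1}\le k_j^{42}\big(q_j+k_j^{15\lambda}\,q(k_j\delta)\big).$$
Since $\sum_{i\ge0}(19/20)^i=20$, we have $k_1k_2\cdots k_j\le k_j^{20}$. Unrolling the recurrence gives
$$q(\delta)\le k_J^{840}q_J+\sum_{j=1}^Jk_j^{\,r-2}\,q(k_j\delta).$$

We have $J\le k_J$, because $J/k_J\le\sum_{j\ge1}1/k_j\le1$. We may also assume $q_J\le k_0$. The first term and the terms with $k_j\delta\ge1$ therefore add up to at most $k_J^{841}+k_J^{r-1}\le k_J^r$. Hence
$$q(\delta)\le k_J^r+\sum_{j\ge1:\ k_j\delta<1}k_j^{\,r-2}\,q(k_j\delta).$$

We claim that $q(\delta)\le2k_J^r\delta^{-r}$ for all $\delta\in[1/N,1)$. By the same induction as before,
$$q(\delta)\le k_J^r+2k_J^r\delta^{-r}\sum_{j\ge1}k_j^{-2}\le2k_J^r\delta^{-r},$$
since $\sum_{j\ge1}k_j^{-2}\le1/2$. By the choice of $J$ we have $k_J\le k_0N^2$, and $\delta^{-1}\le N$. So $q(\delta)\le2k_0^rN^{3r}$, which proves the theorem. ∎

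## Appendix E. Proof of Theorem 8

Take $n=\lceil5/\epsilon\rceil$. Let $P$ be the chain of Theorem 3 with entry states added, so that $N=n^2+n+2\ge2n$. A step of $P$ has expected cost $O(n^2T)$.

Put $\hat V(y)=\textbf{NEST}(y,1/N,N)$. By Theorem 7, one call has expected cost $T\cdot N^{O(1)}$ and estimates $H_{1/N}(y)$ with error at most $N^{-2}$. Since $|H_{1/N}-V|\le1/N$ and $2/N\le1/n$, Chebyshev's inequality gives
$$\mathbb P\big(|\hat V(y)-V(y)|>1/n\big)\le N^{-2}\qquad\text{for every }y.\tag{9}$$

**Part 1.** By (9) and Theorem 3, $\hat V(x)$ is within $3/n\le\epsilon$ of $v(x)$ with probability at least $1-N^{-2}$. Abort a run, and return $0$, if it exceeds ten times the bound on its expected cost. By Markov's inequality a run is still correct with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(1/\kappa))$ independent runs is correct with probability at least $1-\kappa$.

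**Part 2.** As the real trajectory of $Q$ unfolds, apply **RET** at each time $t\ge1$. At time $0$ and at each marked time before absorption, compute $\hat V$ at the current state, and stop if $Z\ge\hat V-1/n$. Also stop on reaching $\dagger$.

The states at time $0$ and at the marked times form a trajectory $Y_0,Y_1,\dots$ of $P$. Our rule is a stopping time $\sigma$ of this trajectory. By (S3),
$$V(x)-\mathbb EZ(Y_\sigma)=\mathbb E\Big[\sum_{i<\sigma}B_P(Y_i)+(V-Z)(Y_\sigma)\Big].$$
Each examined state contributes one term, which lies in $[0,1]$, and $\dagger$ contributes $0$.

Suppose the estimate at an examined state is within $1/n$ of $V$. If the rule continues, then $Z<V$ at that state, so $B_P=0$. If it stops, then $V-Z\le2/n$. The expected number of examined states is at most $N$. By (9), the expected number of estimates that are off by more than $1/n$ is at most $1/N$. The right side is therefore at most $2/n+1/N\le3/n$.

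Since $g\ge Z$ and $V\ge v-2/n$, the rule earns at least $v(x)-5/n\ge v(x)-\epsilon$ in expectation. The tests have expected cost $O(n^2T)$ by Theorem 3, and the estimates have expected cost $T\cdot N^{O(1)}$. As $N=O(\epsilon^{-2})$, both parts hold with an absolute constant $c$. ∎
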